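# Classifying Mamba Integration Rules and Short Convolutions by Expressive Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba-3 drops the short convolution of its predecessors and replaces their exponential-Euler rule by a trapezoidal rule with a learned parameter $\lambda$. We determine how these choices affect expressive power at every fixed depth. The setting is a stack of diagonal selective layers over a finite alphabet, in exact arithmetic and without positional embeddings. Transitions are nonzero and nonexpansive, and the token-wise maps are arbitrary bounded Lipschitz maps. Size is the number of state coordinates times a logarithmic precision factor.

Three integers decide every comparison: the depth, and the numbers of tokens read by the state transition and by the state-input of the first layer. One design reproduces another exactly, at a constant-factor cost in size, if it is deeper, or if it is equally deep and both of its first-layer windows are at least as long. In every other case, some task of length $T$ is solved by the second design at size $O(\log T)$ and leaves the first at chance at every size $o(T/\log^2T)$. Size $O(T)$ suffices for any task.

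In this setting, every fixed $\lambda<1$ is therefore as expressive as a learned $\lambda$, while $\lambda=1$ without a convolution is strictly weaker at every depth. A width-four convolution window is strictly stronger than the trapezoidal rule. Rules and convolutions after the first layer add no expressive power, and one extra Euler layer adds more than all of them together.

## 1 Introduction

A selective state space model (SSM) needs a rule for adding each token to its state. Mamba-1 and Mamba-2 use the exponential-Euler rule after a short convolution (Gu and Dao, 2024; Dao and Gu, 2024). Mamba-3 removes the convolution and mixes two adjacent state-inputs with a learned weight $\lambda$. Its authors present this rule as more expressive, and they find that it helps replace the convolution in practice (Lahoti et al., 2026). Chang et al. (2026) complicate the picture. Training with $\lambda=1/2$ costs almost nothing, yet imposing that value on one early layer of a trained model is damaging. In their continuum limit for smooth inputs, all values of $\lambda$ agree. Does an integration rule let a deep network compute anything that a wider network with another rule cannot?

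Comparing single recurrences does not settle this question. Other heads and later layers can compensate for a missing component, and Chang et al. observe compensation even inside one head. An answer has to allow every weight of the network to change, and it has to hold at every depth.

We give such an answer for diagonal stacks with arbitrary bounded Lipschitz token-wise maps over a finite alphabet. Section 2 describes rules and convolutions by the windows of tokens that they read. Theorem 1 then decides, for every pair of designs, whether one can replace the other. There are only two outcomes. Either the replacement is exact and costs a constant factor in size, or on some task it needs nearly enough size to store the whole context.

Section 4 gives the replacements. Every window can be moved to the first layer, and a selective step size can do the work of a learned $\lambda$. Section 5 gives the obstructions. A first layer with too short a window cannot tell which bits were marked. The stack then falls one layer behind on a chain of lookups, and later layers cannot catch up.

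## 2 The rule as a window

This section puts integration rules and short convolutions in one model. It also shows that the trapezoidal rule owes its second token to the input dependence of its weights.

We write each rotation plane of the state as one complex number and call it a **cell**. Products of vectors are coordinatewise. A layer maps inputs $u_1,u_2,\dots$ to outputs $u_1',u_2',\dots$ through a complex state vector $h_i$ with $h_0=0$. Its state transition is $a_i=e^{-q_i+\mathrm i\omega_i}$, with decays $q_i\ge0$ and real angles $\omega_i$.

A **rule layer** follows the Mamba-3 recurrence

$$
h_i=a_ih_{i-1}+(1-\lambda_i)\Delta_i\,a_iv_{i-1}+\lambda_i\Delta_i\,v_i,\qquad u_i'=f(h_i,u_i),\tag{1}
$$

with $v_0=0$. The quantities $q_i$, $\omega_i$, $v_i$, $\Delta_i>0$ and $\lambda_i\in[0,1]$ are functions of $u_i$ and may differ between cells. The rule is **learned** if $\lambda$ may be any such function. It is **fixed at $\mu$** if $\lambda\equiv\mu$ for a given $\mu\in[0,1)$.

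A **window layer of type $(j,k)$**, with $1\le j\le k$, follows

$$
h_i=a_ih_{i-1}+b(u_{i-k+1},\dots,u_i),\qquad u_i'=f(h_i,u_{i-k+1},\dots,u_i),\tag{2}
$$

where $q_i$ and $\omega_i$ are functions of the last $j$ inputs. We pad with $u_i=0$ for $i\le0$. Every genuine input has a coordinate equal to one, so padding can be recognized. Type $(1,1)$ is the **Euler layer**, which is (1) with $\lambda\equiv1$. A rule layer is a special window layer of type $(1,2)$, and we assign it that type.

A **stack** composes $L$ layers and reads one-hot tokens $t_i$ from a finite alphabet $V$, with no positional embedding. Gates, skip terms, normalizations and feedforward blocks are part of the token-wise maps (Appendix A). A **design** specifies $L$ and the kind of each layer: a window type, a fixed rule or the learned rule. Its **signature** is $(L,j,k)$, where $(j,k)$ is the type of its first layer.

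Consider a rule fixed at $\mu$, and write $\Delta_i=1+\pi_i$. Substitution in (1) shows that the shifted state $\tilde h_i=h_i+(1-\mu)v_i$ satisfies

$$
\tilde h_i=a_i\tilde h_{i-1}+(1-\mu)\pi_i\,a_iv_{i-1}+(1+\mu\pi_i)v_i .\tag{3}
$$

The readout knows $v_i$ and can form $\tilde h_i$. At $\pi\equiv0$, the rule layer is therefore an Euler layer. When $\pi_i$ varies, the middle term multiplies a feature of token $i$ by a feature of token $i-1$ and stores the product.

## 3 The order of designs

This section states the classification. Norms are maximum moduli over coordinates, and logarithms are natural. A stack has **gain** $K\ge2$ at length $T\ge2$ if the following hold on all inputs of length at most $T$.

**(A1)** *Bounded maps:* every token-wise map is bounded by $K$ and is $K$-Lipschitz on the arguments that it receives.

**(A2)** *No exact reset:* every entry of every transition has modulus at least $1/K$.

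The **size** of a stack with $N\ge1$ cells in total is

$$S=N\log(KT).$$

The logarithm plays the role of precision, since one cell with exponential gain can store a whole sequence. The width of the residual stream and the cost of evaluating the maps are not counted.

One stack **reproduces** another if their outputs agree on all inputs of length at most $T$. A **task** is a distribution on $V^T$ together with a binary answer. We read the last output of a stack, a number in $[0,1]$, as its probability for the answer $1$. Its **accuracy** is the mean probability that it gives to the correct answer.

**Theorem 1.** *Let $\mathcal A$ and $\mathcal B$ be designs with signatures $(L,j,k)$ and $(L',j',k')$, and consider stacks that satisfy (A1) and (A2). There is a constant $c$, depending only on the two designs and on $|V|$, with the following properties.*

*(a) Suppose that*

$$L<L',\qquad\text{or}\qquad L=L',\quad j\le j',\quad k\le k'.$$

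*Then, for every $T$, every stack of design $\mathcal A$ and size $S$ is reproduced by a stack of design $\mathcal B$ and size at most $cS$.*

*(b) In all other cases, for every large $T$ there is a task over a four-letter alphabet on which some stack of design $\mathcal A$ and size at most $c\log T$ has accuracy one, while every stack of design $\mathcal B$ and size $S$ has accuracy at most*

$$\frac12+c\,\log T\,\sqrt{\frac ST}.$$

In case (b), any fixed advantage over chance requires $S=\Omega(T/\log^2T)$. This is optimal up to the factor $\log^2T$, because every design computes every function of $T$ tokens at size $O(T)$. Assumption (A2) is needed only for exactness. Without it, (b) is unchanged and (a) holds with output error at most $1/T$. Appendix B gives all proofs.

**Table 1.** Four first-layer patterns. In the model of Section 2, each row is strictly more expressive than the row above it at equal depth, whatever the later layers are.

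| First layer | Type $(j,k)$ |
|---|---|
| Euler rule without convolution | $(1,1)$ |
| Trapezoidal rule, learned or fixed at any $\mu<1$, as in Mamba-3 | $(1,2)$ |
| Width-four window on the state-input, as in Mamba-2 | $(1,4)$ |
| Width-four window that also feeds the decay, as in Mamba-1 | $(4,4)$ |

The value of $\mu$ does not appear in the signature. The rules $\mu=0$ and $\mu=1/2$ are thus equivalent, although their orders of numerical accuracy differ. The rules $\lambda\equiv0$ and $\lambda\equiv1$ have the same order and are not equivalent.

A multistep rule that combines $k$ state-inputs has type $(1,k)$. By (b), no such rule replaces even a type $(2,2)$ first layer at equal depth. Finally, $L+1$ Euler layers are strictly more expressive than every design of depth $L$.

## 4 The rule in the first layer

This section gives the two constructions behind Theorem 1(a). The first removes all windows after the first layer.

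**Proposition 1.** *Consider a stack of signature $(L,j,k)$ with $N$ cells and gain $K$. It is reproduced by each of the following stacks, with $N+1$ cells and gain at most $(KT)^c$.*

1. *A stack of depth $L$ whose later layers are Euler layers, and whose first layer has type $(j,k)$ and a readout that depends only on its state.*
2. *A stack of $L+1$ Euler layers.*

The extra cell holds the last few tokens. A readout that knows its recent inputs can run the recurrence backward for a few steps and report its recent outputs. The next layer then receives a whole window as a single input.

This trick cannot supply the first layer's own window, because the extra cell is read only after that layer has updated its state.

The second construction removes the dependence on $\lambda$.

**Proposition 2.** *Fix $\mu\in[0,1)$.*

1. *Let $h$ follow (1) with any $\lambda$. Then*

$$h_i=h_i'+h_i''+\Delta_i(\lambda_i-\mu)\,v_i,\tag{4}$$

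*where $h'$ and $h''$ follow the rule fixed at $\mu$, with the transitions of $h$ and with*

$$
\Delta_i'=1+\frac{(1-\lambda_i)\Delta_i}{1-\mu},\quad v_i'=v_i,\qquad
\Delta_i''=1,\quad v_i''=\Bigl(\frac{\Delta_i(\lambda_i-\mu)}{1-\mu}-1\Bigr)v_i .
$$

2. *The rule fixed at $\mu$ reproduces any Euler layer with the same number of cells. With $|V|+1$ times as many cells, it reproduces any first layer of type $(1,2)$ whose readout depends only on its state. In both cases, gain $K$ becomes at most $(KT)^c$.*

The last term in (4) produces the current-token change of Chang et al. (2026). It depends only on $u_i$ and needs no memory. Their past-token change is absorbed by new step sizes and one more head.

Identity (4) rescales state-inputs by one scalar per head. It therefore applies to single-input and multi-input heads alike, with a factor of two that does not depend on the alphabet.

## 5 The rule across depth

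This section gives the tasks behind Theorem 1(b). Each begins with a list from which a pointer must be extracted. It continues with tables through which the pointer must be followed.

### 5.1 Two tasks

The alphabet is $\{0,1,\star,\square\}$, where $\square$ is a blank. Fix $L$ and $j\le k$, and let $n=2^m$. An input consists of at least $k$ blanks, a list of $nm$ slots, and $L-1$ tables. Each slot carries a uniform bit $x$ and is either on or off.

| Task | On slot | Off slot |
|---|---|---|
| Marker task $\mathsf M(L,k)$ | $\star\;\square^{k-1}\,x\;\square^k$ | $\square^{k}\,x\;\square^k$ |
| Overwrite task $\mathsf O(L,j,k)$ | $\star\;\square^{j-1}\,x\;\square^k$ | $x\;\square^{j-1}\star\square^k$ |

In the marker task, the list consists of $m$ groups of $n$ slots. One uniformly chosen slot in each group is on. In the overwrite task, it consists of $n$ groups of $m$ slots. The first $J$ groups are on, with $J$ uniform in $\{1,\dots,n\}$. In both tasks, the last $m$ bits in on slots spell a pointer $p_1\in\{0,\dots,n-1\}$.

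For $r=2,\dots,L$, table $r$ lists a uniformly random function $F_r$ on $\{0,\dots,n-1\}$, with $m$ bits per entry, followed by $k$ blanks. All random choices are independent. Set $p_r=F_r(p_{r-1})$. The answer is $p_L\bmod2$.

Given $T$, we take the largest $m$ that fits and fill the remaining space with leading blanks. Then $nm\le T\le c\,nm$.

**Proposition 3.** *The task $\mathsf M(L,k)$ is solved exactly by a stack whose first layer has type $(1,k+1)$. The task $\mathsf O(L,j,k)$ is solved exactly by a stack whose first layer has type $(j+1,j+1)$. Both stacks have $L-1$ further Euler layers, $L+1$ cells, no rotations and gain at most $T^c$.*

### 5.2 When the window is one token short

**Proposition 4.** *On both $\mathsf M(L,k)$ and $\mathsf O(L,j,k)$, every stack of signature $(L,j,k)$ and size $S$ has accuracy at most $\frac12+c\log T\sqrt{S/T}$.*

The proof rests on a cancellation. A segment of the input acts on the state of a layer by an affine map

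$$\Phi(h)=e^{\Lambda}h+\Gamma,\qquad \Lambda=\sum_i(-q_i+\mathrm i\omega_i).$$

We call $(\Lambda,\Gamma)$ the **record** of the segment. Suppose that $\Phi=\Phi'\circ\Psi$, where $\Psi$ is the map of a prefix. Then

$$\Phi'(h)=e^{\Lambda-\Lambda_\Psi}\,(h-\Gamma_\Psi)+\Gamma .\tag{5}$$

This formula tolerates rounding of $(\Lambda,\Gamma)$ however strongly the prefix decays, because $\Lambda-\Lambda_\Psi$ has nonpositive real part.

In the marker task, no window of length $k$ contains both a star and its bit. By (5), the effect of a group on the first layer can be reconstructed from the tokens before the marked bit and from one rounded record that does not depend on where the star is. This record cannot be informative about all $n$ possible marked bits.

In the overwrite task, on and off slots have the same $\Lambda$. Switching slots off then only translates the state, which gives a similar reconstruction from the tokens after the pointer.

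In both tasks, the first layer ends the list knowing almost nothing about $p_1$. The second layer must then summarize table 2 without knowing which entry is needed, and the same failure repeats at every depth.

## 6 Related work

Lahoti et al. (2026) introduce the trapezoidal rule and interpret it as a data-dependent convolution of width two on the state-input. Chang et al. (2026) split a change of rule into current-token and past-token parts. They prove that a frozen single-head surrogate has a rule-independent limit on smooth inputs. Their split motivates (4), and Theorem 1 treats the discrete inputs that their limit excludes. Rochau (2026) organizes SSMs by transition families and conditioning windows, but does not order whole architectures by expressive power.

Removing the short convolution harms recall in experiments (Arora et al., 2025; Koren et al., 2026). Huang et al. (2025) give recall constructions for one Mamba layer with its convolution. Zattra et al. (2026) prove that an input-gated model with a scalar state and a monotone readout fails on a finite induction-head task. The marker task with $L=k=1$ also asks for the token after a trigger, and Proposition 4 allows any state dimension and any Lipschitz readout.

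The closest multilayer result is that of Zubić et al. (2026). For affine layers of dimension $d$ and precision $p$, they show that composing $L+3$ functions on $n$ points with $L$ layers requires $d^2p=\Omega(n/L^3)$, while $L+4$ small layers suffice. We use their idea of summarizing a block by its affine map, together with round elimination for pointer chasing (Nisan and Wigderson, 1993). Their result compares different depths and has no counterpart of the rule or the windows. Theorem 1 resolves the order within each depth, in both directions.

Abstracting the token-wise maps follows Sarrof et al. (2024) and Shakerinava et al. (2026). The information bound for the list is the augmented indexing argument, which goes back to Miltersen et al. (1998). Storing symbols as separated digits of one number is the encoding of Siegelmann and Sontag (1995). Moving bounded windows to the front of a cascade has an analogue in finite semigroup theory (Straubing, 1985).

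## 7 Discussion

In the model of Section 2, the four training rules of Chang et al. (2026) are equivalent. Each uses a learned or fixed rule in its state update, and its current-token weight belongs to the readout. This agrees with their nearly equal validation losses. It also separates two roles of $\lambda$. The current-token weight carries most of the measured cost of a reset. The gain in expressive power over Euler comes from the past-token weights, through the middle term of (3).

For design, Theorem 1 suggests testing a stack with one long convolution in its first layer, feeding the decay as well as the state-input, and no convolution elsewhere.

The lower bounds apply to the Mamba parameterizations in exact arithmetic, since these are special cases of the model. The constructions use the freedom of the token-wise maps. They widen the residual stream and can raise the gain to a power that depends on the design. They therefore do not establish equivalence at a fixed parameter count or in BF16, and they say nothing about training. The factor $\log^2T$ remains open, as does the classification with positional embeddings or nondiagonal transitions.

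## Appendix A. The Mamba layers as windows

Take $u_i$ to be the residual stream, with a constant coordinate appended. A Mamba-3 head is a set of cells in (1) that share $q_i$, $\Delta_i$ and $\lambda_i$. Their state-inputs are the entries of $B_ix_i^\top$, paired into complex numbers. The $C$ projection, skip term, gate, output projection, residual addition and feedforward block together form $f$.

In Mamba-2, the convolution acts on $x$, $B$ and $C$, while the step size is computed from the current input. At the default width, the layer has type $(1,4)$. Mamba-1 computes the step size after the convolution and has type $(4,4)$.

At fixed depth and with a fixed positive constant in RMSNorm, all three satisfy (A1) with $K$ polynomial in $T$, the widths and the magnitudes of the weights, including the decay rates.

## Appendix B. Proofs

Constants $c$ may change between occurrences. Since $|a_i|\le1$, a window layer has $\|h_i\|\le KT$. We use two facts about Lipschitz maps.

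**(F1)** A real $K$-Lipschitz function on a subset of a metric space has a $K$-Lipschitz extension to the whole space (McShane, 1934). We apply this to real and imaginary parts and clip to the original ranges. Every token-wise map then extends to all arguments, with $2K$ in place of $K$.

**(F2)** Suppose that a map is bounded by $K$ and is $K'$-Lipschitz on each of several sets at mutual distance at least $\theta$. Then it is $\max\{K',2K/\theta\}$-Lipschitz on their union.

Padding lies at distance at least one from genuine inputs. By (F2), a rule layer of gain $K$ is thus a window layer of type $(1,2)$ and gain $K^c$.

### B.1 Proof of Proposition 1

Regard all layers as window layers. Let layer $\ell$ have type $(j_\ell,k_\ell)$ and inputs $u^\ell_i$, and set

$$w_\ell=1+\sum_{\ell'=\ell}^{L}(k_{\ell'}-1).$$

Then $w_{\ell+1}=w_\ell-k_\ell+1$ and $w_{L+1}=1$.

*The buffer.* Number the tokens $1,\dots,|V|$, give padding the number $0$, and put $\beta=2|V|+1$. The Euler cell $\xi_i=\xi_{i-1}/\beta+t_i$ holds $\sum_{r\ge0}\beta^{-r}t_{i-r}$. If the digits of two such sums first differ at $r<w$, the sums differ by at least

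$$\beta^{-r}\Bigl(1-\frac{|V|}{\beta-1}\Bigr)=\frac{\beta^{-r}}2\ge\beta^{-w}.\tag{B.1}$$

So $\xi_i$ determines the last $w$ tokens, and different windows are $\beta^{-w}$ apart.

*Running backward.* Suppose that a readout knows the state $h_i$ of layer $\ell$ and the last $w_\ell$ inputs of that layer. These inputs determine $a_s$ and the state-input $b_s$ for all $s\ge1$ with $i-w_{\ell+1}<s\le i$. Iterating

$$h_{s-1}=(h_s-b_s)/a_s$$

gives $h_s$ for these $s$. Applying the original readout gives $u_s^{\ell+1}$. Indices $s\le0$ are visible from the padding and receive the value $0$. The readout can therefore output the last $w_{\ell+1}$ inputs of layer $\ell+1$.

For a fixed padding pattern, this computation composes a bounded number of original maps, subtractions and divisions. All quantities are bounded by $2KT$, and all divisors have modulus at least $1/K$ by (A2). Its Lipschitz constant is therefore at most $(KT)^c$. Fact (F2) extends the bound across padding patterns and, with (B.1), across buffer contents.

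*The two stacks.* For part 1, add the buffer to the first layer and keep its other cells. Its new readout decodes the last $w_1$ tokens and runs backward. Each layer $\ell\ge2$ now receives its last $w_\ell\ge k_\ell$ original inputs as one vector. It computes its original transition and state-input from that vector, so it is an Euler layer with the original states. Its readout again runs backward. Since $w_{L+1}=1$, the final output is unchanged.

For part 2, put the buffer in a separate first layer that outputs the last $w_1$ tokens. Then convert all $L$ original layers in the same way. ∎

### B.2 Proof of Proposition 2

For part 1, apply (3) to $h'$ with $\pi_i=(1-\lambda_i)\Delta_i/(1-\mu)$ and to $h''$ with $\pi_i=0$. The sum of the shifted states has transition $a_i$ and receives

$$(1-\lambda_i)\Delta_ia_iv_{i-1}+\frac{\mu(1-\lambda_i)+\lambda_i-\mu}{1-\mu}\,\Delta_iv_i=(1-\lambda_i)\Delta_ia_iv_{i-1}+\lambda_i\Delta_iv_i .$$

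Hence $\tilde h'+\tilde h''=h$. The two shifts add up to $(1-\mu)(v_i'+v_i'')=\Delta_i(\lambda_i-\mu)v_i$, which proves (4).

For an Euler layer, take $\pi\equiv0$ and $v_i=b(u_i)$ in (3), and apply the original readout to $\tilde h_i$.

Now take one cell of a first layer of type $(1,2)$. It has transition $a(t)$ and state-input $b(s,t)$, where $t$ is the current token and $s$ is the previous token or the padding symbol $\bot$. Brackets denote indicators. For each $r\in V$, create a rule cell with transition $a(t)$ and

$$\pi_r(t)=[t=r],\qquad v_r(s)=\frac{b(s,r)-b(\bot,r)}{(1-\mu)\,a(r)} .$$

The formula gives $v_r(\bot)=0$, as (1) requires. Create one more cell with the same transition, with $\pi\equiv0$ and with state-input

$$v_*(t)=b(\bot,t)-\sum_{r\in V}\bigl(1+\mu\pi_r(t)\bigr)v_r(t).$$

Sum (3) over these $|V|+1$ cells. The middle terms add up to $b(s,t)-b(\bot,t)$, and the last terms add up to $b(\bot,t)$. The sum of the shifted states is thus the original state, and the readout can form it. By (A1) and (A2), all new maps have bounds and Lipschitz constants at most $(KT)^c$. ∎

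### B.3 Proof of Proposition 3

We define the maps on the arguments that occur on task inputs and extend them by (F1). The first layer has a counter cell with $a=b=1$, which holds the position $i$. It also has a register cell.

- In the marker task, the register has $a_i=1/4$ when $t_i=\star$, and $b_i=[t_{i-k}=\star]\,[t_i=1]$.
- In the overwrite task, it has $a_i=1/4$ when $t_{i-j}=\star$ and $t_i\in\{0,1\}$, and $b_i=[t_{i-j}=\star]\,[t_i=1]$.

In both cases, $a_i=1$ otherwise. These layers have types $(1,k+1)$ and $(j+1,j+1)$.

Each on slot divides the register by four and adds its bit. Off slots and tables leave it unchanged. For the overwrite task, this uses that the star of an off slot is followed by $k\ge j$ blanks.

The register therefore always has the form $\sum_{r\ge0}4^{-r}y_r$ with $y_r\in\{0,1\}$. Two such values with different first $m$ digits are at least $4^{-m}=n^{-2}$ apart. The readout outputs $p=\sum_{r<m}2^ry_r$, the position and the token. After the list, $p=p_1$.

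Layer $r\ge2$ has one cell with $a=1$. It receives a pointer $p$, the position $i$ and the token. It adds $2^\nu$ when $t_i=1$ and $i$ is the position of the bit of weight $2^\nu$ in entry $p$ of table $r$. Otherwise it adds zero. It outputs its state as the new pointer, together with the position and the token.

By induction, the incoming pointer equals $p_{r-1}$ throughout table $r$, so the cell holds $p_r$ after that table. The last readout returns the parity of its pointer. Apart from the register, all arguments are integers of size at most $T$. Fact (F2) gives gain at most $T^c$. ∎

### B.4 Proof of Proposition 4

By Proposition 1 and (F1), we may assume that the first layer is a window layer of type $(j,k)$, that all later layers are Euler layers, and that (A1) holds for all arguments. These steps multiply $S$ by a constant.

*Small corrections.* A **$\delta$-run** may add a vector of norm at most $\delta\le1$ to any state at any step, after the update and before the readout. Its states $\hat h_i$ have norm at most $2KT$.

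Let $e_\ell$ be the largest difference between the inputs of layer $\ell$ in a $\delta$-run and in the true run, so that $e_1=0$. The exponential is 1-Lipschitz on the left half-plane, so the transitions differ by at most $2Ke_\ell$. Hence

$$\|\hat h_i-h_i\|\le\|\hat h_{i-1}-h_{i-1}\|+(2K^2T+K)e_\ell+\delta .$$

Summing over at most $T$ steps and applying the readout gives $e_{\ell+1}\le4K^3T^2\max\{e_\ell,\delta\}$. We set

$$\delta=(4K^3T^2)^{-L}/T.\tag{B.2}$$

Every $\delta$-run then changes the final output by at most $1/T$. This estimate also holds when the later layers have windows.

*Rounded records.* Round the real and imaginary parts of a record $(\Lambda,\Gamma)$ to multiples of $\rho=\delta/(7KT)$. These parts lie in $[-KT,KT]$. The rounded records of all layers over one segment therefore take at most $e^R$ values, where

$$R=4N\log(3KT/\rho)\le cS .$$

Use the rounded record of $\Phi$ and the exact record of $\Psi$ in (5). Since $\operatorname{Re}(\Lambda-\Lambda_\Psi)\le0$, the exponential changes by at most $e^\rho-1\le2\rho$. For $\|h\|\le2KT$, the result differs from $\Phi'(h)$ by at most

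$$2\rho\cdot3KT+\rho\le\delta .\tag{B.3}$$

Taking an empty prefix gives the same bound for $\Phi(h)$ itself.

We now construct one $\delta$-run, whose corrections depend only on the tokens read so far. Block 1 consists of the leading blanks and the list. Block $r\ge2$ is table $r$ with its trailing blanks. Let $z_r$ be the corrected states of layers $1,\dots,r$ at the end of block $r$. With $U$ an independent uniform pointer, define

$$\varepsilon_r=d_{\mathrm{TV}}\bigl((z_r,p_r),\,(z_r,U)\bigr).$$

*The list in the marker task.* Consider one group, with bits $x=(x_1,\dots,x_n)$ and marked slot $J$. Split each slot into a front, which is $\star\square^{k-1}$ or $\square^k$, and a back $x_s\square^k$. Every piece is preceded by at least $k-1$ blanks. Its first-layer record therefore depends only on the piece itself.

Let $\Phi$ be the first-layer map of the group with its star replaced by a blank, and let $\sigma$ be its rounded record. Then $\sigma$ is a function of $x$ alone. Let $\Psi$ and $\Psi^\star$ be the maps of the part that precedes the back of slot $J$, without and with the star. Their records depend only on $(J,x_{<J})$.

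The remaining part of the group has the same map $\Phi'$ in both cases. Thus $\Phi=\Phi'\circ\Psi$, while the true map of the group is $\Phi'\circ\Psi^\star$. By (5) and (B.3), the incoming state and

$$\zeta=(J,x_{<J},\sigma)$$

determine the outgoing state to within $\delta$. At the end of the group, correct the first-layer state to the value so determined.

The bits are independent, and $J$ is uniform and independent of $(x,\sigma)$. The chain rule for mutual information gives

$$I(x_J;\zeta)=\frac1n\sum_{s=1}^nI(x_s;\sigma\mid x_{<s})=\frac{I(x;\sigma)}n\le\frac Rn .$$

The state before the list is constant, so $z_1$ is a function of the $m$ variables $\zeta$. The pairs $(x_J,\zeta)$ of different groups are independent. Hence $I(p_1;z_1)\le mR/n$.

*The list in the overwrite task.* A slot has two nonblank symbols at distance $j$, and at least $k\ge j$ blanks on either side. Consider the windows of length $j$ that end inside the slot. Each of the two symbols occurs alone, once at each of the $j$ offsets, and all other windows are blank. This multiset of windows is the same for the on and off versions of the slot. The two versions therefore have the same $\Lambda$.

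Let $x_1,\dots,x_n$ now denote the $m$-bit contents of the groups, so that $p_1=x_J$. Let $\Phi$ be the first-layer map of the list with all slots on. Its rounded record $\sigma$ depends only on $x$. Write $\Phi=\Theta^{\rm on}\circ\Psi$, where $\Psi$ covers the first $J$ groups. The true map is $\Theta^{\rm off}\circ\Psi$, where $\Theta^{\rm off}$ covers the remaining groups with their slots off.

The maps $\Theta^{\rm on}$ and $\Theta^{\rm off}$ have equal linear parts, and their records depend only on $(J,x_{>J})$. So the true map is $\Phi$ plus a vector determined by $(J,x_{>J})$. By (B.3), the variable $\zeta=(J,x_{>J},\sigma)$ determines the first-layer state after the list to within $\delta$. Correct the state to this value. The chain rule in reverse order gives

$$I(p_1;z_1)\le\frac1n\sum_{s=1}^nI(x_s;\sigma\mid x_{>s})\le\frac Rn .$$

In both tasks $p_1$ is uniform, so Pinsker's inequality yields

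$$\varepsilon_1\le\sqrt{mR/(2n)} .\tag{B.4}$$

*The tables.* Let $r\ge2$. At the end of table $r$, correct layers $1,\dots,r$ in order. Each receives the state obtained by applying its rounded record over the table to its state at the start of the table. By (B.3), these corrections have norm at most $\delta$.

The tokens just before the table are blanks, and the later layers have no windows. By induction on $\ell$, the inputs of layer $\ell$ during the table are determined by $F_r$ and by the starting states of the layers below $\ell$. For $\ell\le r$, those states belong to $z_{r-1}$. The rounded records of layers $1,\dots,r$ thus form a message

$$M_r=M(z_{r-1},F_r)$$

with at most $e^R$ values. Let $W$ denote the earlier blocks. Then $z_r$ is a function of $(W,M_r)$. Both $z_{r-1}$ and $p_{r-1}$ are functions of $W$, and $F_r$ is independent of $W$.

For fixed $z$ and $p$ and a uniform table $F$, put

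$$\tau(z,p)=d_{\mathrm{TV}}\bigl((M(z,F),F(p)),\,(M(z,F),U)\bigr)\in[0,1].$$

The entries of $F$ are independent, so $\sum_pI(F(p);M(z,F))\le I(F;M(z,F))\le R$. The inequalities of Pinsker and Jensen give $\frac1n\sum_p\tau(z,p)\le\sqrt{R/(2n)}$ for every $z$. Therefore

$$
\begin{aligned}
\varepsilon_r&\le d_{\mathrm{TV}}\bigl((W,M_r,p_r),(W,M_r,U)\bigr)
=\mathbb E\,\tau(z_{r-1},p_{r-1})\\
&\le\mathbb E\,\tau(z_{r-1},U)+\varepsilon_{r-1}
\le\sqrt{R/(2n)}+\varepsilon_{r-1}.
\end{aligned}\tag{B.5}
$$

*The answer.* The last $k$ tokens are blanks, so the output of the $\delta$-run is a function of $z_L$. Against the independent pointer $U$, it would have accuracy exactly $1/2$. By (B.2), (B.4) and (B.5), the true accuracy is at most

$$\frac12+\frac1T+\bigl(\sqrt m+L-1\bigr)\sqrt{\frac R{2n}} .$$

Finally, $R\le cS$, $n\ge T/(cm)$ and $m\le\log_2T$, which gives the claim. ∎

### B.5 Proof of Theorem 1

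*Part (a).* Every kind of layer can reproduce an Euler layer. A window layer ignores its older inputs. A fixed rule uses Proposition 2, and the learned rule uses the same construction with $\lambda\equiv1/2$.

If $L<L'$, apply Proposition 1(2) and insert layers that copy their input until the depth is $L'$. Then convert each Euler layer to the kind prescribed by $\mathcal B$.

If $L=L'$, apply Proposition 1(1) and convert the later layers in the same way. If $\mathcal B$ begins with a window layer, its type contains the type $(j,k)$. If it begins with a rule layer, then $j=1$ and $k\le2$, and Proposition 2(2) applies.

In each case, the new stack has at most $cN$ cells and gain at most $(KT)^c$. Its size is at most $cS$.

*Part (b).* If the condition in (a) fails, then one of the following holds.

- Either $L>L'$, or $L=L'$ and $k>k'$. Use $\mathsf M(L',k')$. Proposition 3 solves it with signature $(L',1,k'+1)$.
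- Both $L=L'$ and $j>j'$. Use $\mathsf O(L',j',k')$. Proposition 3 solves it with signature $(L',j'+1,j'+1)$, and $j'+1\le j\le k$.

In either case, part (a) converts the solution into a stack of design $\mathcal A$ and size at most $c\log T$. Proposition 4 bounds the accuracy of every stack of design $\mathcal B$. ∎

*Size $O(T)$ always suffices.* Take $w=T$ in (B.1). By (F2), one buffer cell with gain at most $2\beta^T$ computes any $[0,1]$-valued function of the input. This is a stack of signature $(1,1,1)$ and size $O(T)$. Part (a) transfers it to every design.

*Removing (A2).* Suppose that only (A1) holds. Regard all layers as window layers, extend their maps by (F1), and enlarge $K$ accordingly. Cap every decay at $\log(KT/\delta)$, with $\delta$ as in (B.2). Each state update changes by at most $\delta$, so the capped stack performs a $\delta$-run of the original stack. Its output differs by at most $1/T$, and it satisfies (A1) and (A2) with gain $(KT)^c$. Applying Theorem 1 to the capped stack gives (a) with error $1/T$, and (b) with a larger constant.
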